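# Why Does One Segment Cover Quadratically Many Keys?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned indexes approximate the positions of sorted keys by line segments, so their size depends on how many keys a segment can cover. Ferragina, Lillo and Vinciguerra showed that, for iid gaps with mean $\mu$ and variance $\sigma^2$, a segment with slope $1/\mu$ and maximum error $\varepsilon$ covers asymptotically $\mu^2\varepsilon^2/\sigma^2$ keys on average. We prove this theorem by summing one elementary inequality about a single gap. The idea is to track the squared error, capped just above $\varepsilon^2$. The proof assumes no moment beyond the variance, gives explicit bounds for finite $\varepsilon$, and needs no Brownian limit, Wald identity or overshoot estimate. The same device also recovers the companion results on the best slope, the variance and the number of segments.

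## 1. Introduction

A *learned index* finds a key in a sorted array by predicting its position and then searching near the prediction (Kraska et al., 2018). In the PGM-index (Ferragina & Vinciguerra, 2020), the predictor is a Piecewise Linear Approximation (PLA) whose error is at most $\varepsilon$ on every key, and the space is proportional to the number of segments.

Ferragina et al. (2020; see also the journal version, 2021) explained why this number is small. They model the gaps between consecutive keys as independent and identically distributed (iid) variables. The error of a segment is then a random walk, and the segment ends when the walk leaves $[-\varepsilon,\varepsilon]$. Their main result, Theorem 1 of their paper, says that for the slope $1/\mu$ the mean exit time is asymptotically $\mu^2\varepsilon^2/\sigma^2$.

**State-of-the-art proofs.** We know of two routes to this theorem.

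The original route approximates the walk by a Brownian motion and quotes the mean exit time of the latter. It rests on Donsker's theorem. To be complete, it also needs a uniform integrability argument, because convergence in distribution does not imply convergence of means. Chen & Zhang (2026) obtain such a Brownian limit, with convergence of moments, for the harder case of optimally fitted segments under a finite third moment. Qin et al. (2025) study a different model, with iid keys, and seek only an $\Omega(\varepsilon^2)$ bound.

The second route is folklore in sequential analysis, and it is the simplest complete one we know. It has four steps:

1. Show that the exit time has finite mean, or work with a finite horizon.
2. Express this mean through the second moment of the exit position, by Wald's second identity (Chow et al., 1965).
3. Show that the last step of the walk, whose law is biased by the exit, has second moment negligible with respect to the mean exit time (Gundy & Siegmund, 1967; Gut, 2009, Chapter 1).
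4. Bound the overshoot by that last step, apply the triangle inequality in $L^2$, and solve for the mean.

For finer results on this exit problem, see Lotov (2016; 2021).

**Our contribution.** The work in the second route comes from the fact that the squared error is unbounded. But how far the walk lands outside the interval has no effect on the length of the segment. So we cap the squared error slightly above $\varepsilon^2$. The capped quantity ends at about $\varepsilon^2$ on *every* path that exits, and each gap increases it by about $\sigma^2/\mu^2$ on average. The theorem is the ratio of these two numbers.

The last step of the walk is never examined, and the finiteness of the mean is part of the conclusion. All that remains of steps 3 and 4 is a pointwise inequality about one fresh gap. Section 3.1 contains the entire proof. The later sections, which it does not use, show that the other theorems of Ferragina et al. (2020) also follow without Brownian motion.

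The tools are classical. Summing expected increments is the Lyapunov function, or drift, method (Menshikov et al., 2016), and quadratic potentials are its usual choice for martingales (e.g. Göbel et al., 2018). Pruitt (1981) used truncated moments to estimate exit times up to constant factors. Our error term is the one in Lindeberg's condition, which also drives step 3 above. What we contribute is the arrangement of these tools around the cap, which gives the sharp constant in one pass.

## 2. Preliminaries

We use the model of Ferragina et al. (2020). The gaps $G_1,G_2,\dots$ are positive and iid, with mean $\mu$ and variance $0<\sigma^2<\infty$. They need not have a density. The keys form the stream $X_0=0$, $X_i=G_1+\dots+G_i$, and $X_i$ has rank $i$.

The line $y=mx$ makes the error $Z_i=mX_i-i$ on the key $X_i$. For $\varepsilon>0$, let

$$i^*=\min\{i\ge1 : |Z_i|>\varepsilon\},$$

with $\min\emptyset=\infty$. The segment covers the $i^*$ keys $X_0,\dots,X_{i^*-1}$. The proof of Theorem 1 is unchanged if $>$ is replaced by $\ge$ in this definition.

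Except in Theorem 2, the slope is $m=1/\mu$. Then $Z_i=W_1+\dots+W_i$, where the steps $W_i=G_i/\mu-1$ are iid copies of a variable $W$ with

$$\mathbb E[W]=0,\qquad \mathbb E[W^2]=v:=\sigma^2/\mu^2 .$$

Unless stated otherwise, $o(\cdot)$ refers to $\varepsilon\to\infty$ with the gap distribution fixed. This is the limit behind the original condition that $\varepsilon$ be sufficiently larger than $\sigma/\mu$. Section 4 shows that no threshold depending on $\sigma/\mu$ alone can work.

## 3. Main Results

The theorems are numbered like their counterparts in Ferragina et al. (2020). The first is the main one.

**Theorem 1.** *The expected number of keys covered by a segment with slope $1/\mu$ and maximum error $\varepsilon$ satisfies*

$$\mathbb E[i^*]=(1+o(1))\,\frac{\mu^2}{\sigma^2}\,\varepsilon^2 .$$

*More precisely, for any $\varepsilon,\delta>0$, let $\eta=(1+1/\delta)^2\,\mathbb E\big[W^2\,\mathbf 1\{|W|>\delta\varepsilon\}\big]$. Then*

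$$\frac{\varepsilon^2}{v}\;\le\;\mathbb E[i^*]\;\le\;\frac{(1+\delta)^2\varepsilon^2}{v-\eta},\tag{1}$$

*where the lower bound always holds and the upper bound holds whenever $\eta<v$.*

No other fixed slope does better to leading order.

**Theorem 2.** *The supremum of $\mathbb E[i^*]$ over all slopes $m$ is $(1+o(1))\,\mu^2\varepsilon^2/\sigma^2$.*

The variance of the segment length also needs only two moments of the gaps.

**Theorem 3.** *For the slope $1/\mu$, we have $\mathrm{Var}[i^*]=(2/3+o(1))\,\mu^4\varepsilon^4/\sigma^4$.*

Finally, cover the first $n$ keys by starting a new segment of slope $1/\mu$ at each key that the current segment fails to cover. Let $s$ be the number of segments used.

**Theorem 4.** *For all $n$ and $\varepsilon$, we have $\mathbb E[s]\le 1+n\sigma^2/(\mu\varepsilon)^2$. For fixed $\varepsilon$ and $n\to\infty$, the ratio $s/n$ tends to $1/\mathbb E[i^*]$ almost surely, and the relative standard deviation of $s$ is $O(1/\sqrt n)$.*

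### 3.1. Proof of Theorem 1

Let $b=(1+\delta)\varepsilon$, and define

$$f(z)=\min\{z^2,b^2\},\qquad \Delta f(z)=\mathbb E[f(z+W)]-f(z).$$

Suppose $|z|\le\varepsilon$. Without the cap we would have $\Delta f(z)=\mathbb E[(z+W)^2]-z^2=v$. The cap acts only if $|W|>\delta\varepsilon$, and then it removes at most $(z+W)^2\le(1+1/\delta)^2W^2$. Hence

$$v-\eta\;\le\;\Delta f(z)\;\le\;v .\tag{2}$$

Let $N=\min\{i^*,n\}$. The step $W_{i+1}$ is independent of the first $i$ gaps, which determine both $Z_i$ and whether $i<i^*$. So, by telescoping,

$$\mathbb E[f(Z_N)]-f(Z_0)=\sum_{i=0}^{n-1}\mathbb E\big[\mathbf 1\{i<i^*\}\,\big(f(Z_{i+1})-f(Z_i)\big)\big]=\mathbb E\Big[\sum_{i=0}^{N-1}\Delta f(Z_i)\Big].\tag{3}$$

The left side lies between $\varepsilon^2\Pr[i^*\le n]$ and $b^2$. By (2), the right side lies between $(v-\eta)\,\mathbb E[N]$ and $v\,\mathbb E[N]$. Therefore

$$(v-\eta)\,\mathbb E[N]\le b^2\qquad\text{and}\qquad \varepsilon^2\Pr[i^*\le n]\le v\,\mathbb E[N].$$

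As $n\to\infty$, $\mathbb E[N]$ increases to $\mathbb E[i^*]$. The first inequality gives the upper bound in (1). The second gives the lower bound, since either $\Pr[i^*\le n]\to1$ or $\mathbb E[i^*]=\infty$.

For fixed $\delta$, we have $\eta\to0$ as $\varepsilon\to\infty$, because $\mathbb E[W^2]<\infty$. Since $\delta$ is arbitrary, (1) yields $v\,\mathbb E[i^*]/\varepsilon^2\to1$. $\square$

### 3.2. Proof of Theorem 2

By Theorem 1, only the upper bound is needed. For a general slope, put $d=m\mu-1$. The steps of $Z$ are now distributed as

$$\xi=mG_1-1=d+(1+d)W_1 .$$

Define $\Delta$ with $\xi$ in place of $W$. Identity (3) then holds, with the same proof, for every continuous function of at most linear growth. For $|d|\le4v/\varepsilon$ and large $\varepsilon$, we have $|\xi|\le1+2|W_1|$ and $\mathbb E[\xi^2]=v+o(1)$.

*Large drift.* Suppose $d\ge4v/\varepsilon$, and take $h(z)=\min\{z,2\varepsilon\}$. For $|z|\le\varepsilon$ we have $\Delta h(z)\ge\mathbb E[\min\{\xi,\varepsilon\}]$. This bound is nondecreasing in $m$ because the gaps are positive, so it suffices to estimate it at $d=4v/\varepsilon$. There, the inequality $\min\{\xi,\varepsilon\}\ge\xi-\xi^2/\varepsilon$ shows that it is at least $(3v-o(1))/\varepsilon$, which exceeds $2v/\varepsilon$ for large $\varepsilon$. Since $h\le2\varepsilon$, identity (3) gives $\mathbb E[i^*]\le\varepsilon^2/v$. The case $d\le-4v/\varepsilon$ is symmetric, using $h(-z)$.

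*Small drift.* Consider any sequence of pairs $(\varepsilon,d)$ with $\varepsilon\to\infty$ and $|d|\le4v/\varepsilon$. Passing to a subsequence, we may assume that $2\varepsilon d/v$ converges to some $\lambda$. As a test function we take the classical exit time profile of a diffusion with drift,

$$g(x)=\frac2\lambda\left(\frac{\cosh\lambda-e^{-\lambda x}}{\sinh\lambda}-x\right),$$

with $g(x)=1-x^2$ if $\lambda=0$. Direct computation shows that $g$ is concave, $g(\pm1)=0$ and $g''+\lambda g'=-2$. Also $g(0)\le1$, since $g(0)=(2/\lambda)\tanh(\lambda/2)$ for $\lambda\neq0$.

Fix $\delta>0$. The function $\hat g=\max\{g,-\delta\}$ is bounded and equals $g$ on a neighbourhood of $[-1,1]$. Hence, uniformly over $|x|\le1$ and $t\in\mathbb R$,

$$\hat g(x+t)-\hat g(x)=g'(x)\,t+\tfrac12g''(x)\,t^2+O\big(t^2\min\{1,|t|\}\big).$$

Put $h(z)=\hat g(z/\varepsilon)$, $x=z/\varepsilon$ and $t=\xi/\varepsilon$. By dominated convergence, the remainder has mean $o(\varepsilon^{-2})$. So, uniformly over $|z|\le\varepsilon$,

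$$\varepsilon^2\Delta h(z)=\tfrac v2\big(\lambda g'(x)+g''(x)\big)+o(1)=-v+o(1).$$

Since $h(0)\le1$ and $h\ge-\delta$, identity (3) gives $(v-o(1))\,\mathbb E[i^*]\le(1+\delta)\varepsilon^2$. As $\delta$ is arbitrary, the claim follows. $\square$

### 3.3. Proof of Theorem 3

All estimates below are uniform over $|z|\le\varepsilon$. Let $T(z)$ be the mean exit time of the walk started at $z$. Section 3.1, now with $f(Z_0)=z^2$, gives for large $\varepsilon$

$$\frac{\varepsilon^2-z^2}{v}\le T(z)\le\frac{b^2-z^2}{v-\eta}.$$

Hence $T(z)=(\varepsilon^2-z^2)/v+o(\varepsilon^2)$. On the event $i<i^*$, the remaining time $i^*-i$ has conditional mean $T(Z_i)$ given the first $i$ gaps. Summing over $0\le i<i^*$ and using Theorem 1, we get

$$\mathbb E\Big[\frac{i^*(i^*+1)}2\Big]=\mathbb E\Big[\sum_{i<i^*}T(Z_i)\Big]=\frac{\varepsilon^4}{v^2}-\frac Qv+o(\varepsilon^4),\quad\text{where } Q=\mathbb E\Big[\sum_{i<i^*}Z_i^2\Big].\tag{4}$$

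To find $Q$, we apply (3) to $f^2$. Fix $\delta$ and let $D=f(z+W)-z^2$, so that $\mathbb E[D]=v+o(1)$ by (2). The quantity $|D-2zW|$ equals $W^2$ if $|W|\le\delta\varepsilon$, and it never exceeds $4b|W|$ because $f$ is $2b$-Lipschitz. It is therefore $O(|W|\min\{|W|,\varepsilon\})$, and its second moment is $o(\varepsilon^2)$ by dominated convergence. By Cauchy–Schwarz, $\mathbb E[D^2]=4vz^2+o(\varepsilon^2)$, and so

$$\Delta(f^2)(z)=2z^2\,\mathbb E[D]+\mathbb E[D^2]=6vz^2+o(\varepsilon^2).$$

Since $f^2$ is bounded and $\mathbb E[i^*]=O(\varepsilon^2)$ is finite, we may let $n\to\infty$ in (3) to obtain $\mathbb E[f(Z_{i^*})^2]=6vQ+o(\varepsilon^4)$. The left side lies between $\varepsilon^4$ and $(1+\delta)^4\varepsilon^4$, and $\delta$ is arbitrary. Thus $Q=(1+o(1))\,\varepsilon^4/(6v)$.

Now (4) gives $\mathbb E[(i^*)^2]=(5/3+o(1))\,\varepsilon^4/v^2$. Subtracting $\mathbb E[i^*]^2$ completes the proof. $\square$

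### 3.4. Proof of Theorem 4

Let $Y_i$ be the error on $X_i$ of the segment that covers it, so $Y_i=0$ when $X_i$ starts a segment. For $i\ge1$,

$$Y_i^2+\varepsilon^2\,\mathbf 1\{X_i\text{ starts a segment}\}=\min\{(Y_{i-1}+W_i)^2,\varepsilon^2\}.$$

The right side has mean at most $\mathbb E[Y_{i-1}^2]+v$. Summing over $1\le i<n$ gives $\varepsilon^2(\mathbb E[s]-1)\le nv$, which is the first claim.

For the rest we keep the renewal argument of Ferragina et al. (2020), which uses the following standard fact (Embrechts et al., 1997, §2.5.2). Let $L_1,L_2,\dots$ be positive iid variables with mean $\ell$ and finite variance $\varsigma^2$, and let $R_n$ count the $k\ge1$ with $L_1+\dots+L_k\le n$. Then, as $n\to\infty$, $R_n/n\to1/\ell$ almost surely, $\mathbb E[R_n]/n\to1/\ell$, and $\mathrm{Var}[R_n]/n\to\varsigma^2/\ell^3$.

The segment lengths are iid copies of $i^*$. Their second moment is finite for large $\varepsilon$ by Section 3.3, and thus for all $\varepsilon$ because $i^*$ is nondecreasing in $\varepsilon$. Since $s=1+R_{n-1}$, the remaining claims follow. $\square$

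## 4. Some Implications

Ferragina et al. (2020) ask whether their condition on $\varepsilon$ can be dropped, and whether the error of their formula can be bounded for finite $\varepsilon$.

The space bound needs no condition on $\varepsilon$. A minimum-size PLA has at most $s$ segments, so by Theorem 4 its expected size is always at most $1+n\sigma^2/(\mu\varepsilon)^2$.

The error is bounded by (1). With a third moment, the bound depends on a single parameter.

**Corollary 1.** *Suppose that $\rho=\mathbb E[|G_1-\mu|^3]/\sigma^3$ is finite, and let $\delta=(\rho\sigma/(\mu\varepsilon))^{1/4}$. If $\delta(1+\delta)^2<1$, then*

$$1\le\frac{\mathbb E[i^*]}{\mu^2\varepsilon^2/\sigma^2}\le\frac{(1+\delta)^2}{1-\delta(1+\delta)^2}.$$

*Proof.* We have $\mathbb E[|W|^3]=v\varepsilon\delta^4$, so $\eta\le(1+1/\delta)^2\,\mathbb E[|W|^3]/(\delta\varepsilon)=v\delta(1+\delta)^2$. Now apply (1). $\square$

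Any upper bound must depend on more than $\varepsilon$, $\mu$ and $\sigma$. For $M>1$, let a gap equal $1+M$ with probability $1/(M^2+1)$, and $1-1/M$ otherwise. Then $\mu=\sigma=1$. With probability at least $1-\varepsilon/M$, the first $\lfloor\varepsilon M\rfloor$ gaps all take the smaller value, in which case $i^*>\varepsilon M$. Thus $\mathbb E[i^*]\ge\varepsilon(M-\varepsilon)$, which is unbounded in $M$ for every fixed $\varepsilon$.

## 5. Conclusions

A segment covers about $\mu^2\varepsilon^2/\sigma^2$ keys because its capped squared error must climb to about $\varepsilon^2$, and it gains about $\sigma^2/\mu^2$ per key. The cap makes both statements precise under finite variance alone.

We have not optimised the rate in Corollary 1. Also, like the original theorems, ours concern segments of fixed slope. It would be interesting to know whether a bounded potential can recover the constant that Chen & Zhang (2026) give for optimally fitted segments.
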